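\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\sv}{\mathrm{sv}_{\min}}
\renewcommand{\d}{\mathrm{d}}

\title{Multi-source conformal prediction beyond mixtures:\\ the minimax value of heterogeneity}
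\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous data sources are expected to support prediction for test populations that are not mixtures of those sources. We study how far this holds without smoothness assumptions on the shift, and at what cost. Suppose the source and test distributions span at most $r$ dimensions, as they do when all are unknown mixtures of $r$ unobserved subpopulations. We construct prediction sets whose coverage is exactly $1-\alpha$ at every sample size, using no subpopulation labels, density ratios or test data. For $K$ sources of $m$ observations each, whose compositions vary on a scale $\sigma$, we show that the minimax excess length over an oracle, on a class of regular problems, is of order
\[
\min\Bigl\{1,\ \frac1{Km\sigma^2}+\frac1{Km(m-1)\sigma^4}\Bigr\}.
\]
The method attains this rate without knowing $\sigma$. The lower bound holds even for conservative methods that are valid only under covariate shift. Oracle length is therefore attainable if and only if $m\ge2$ and $\sigma\gg K^{-1/4}m^{-1/2}$. Finally, we show that linear structure is essential. Exact distribution-free coverage for the envelope of the sources, or for any other nonlinear pointwise aggregate of their densities, forces trivial prediction sets where the sources overlap.
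\end{abstract}

\noindent\textbf{Keywords:} Multi-source predictive inference, latent subpopulations, conformal prediction, minimax rates, envelope distribution

\section{Introduction}

Conformal prediction \cite{vovk} gives finite-sample coverage when calibration and test data are exchangeable. When the calibration data come from several sources, the usual goal is coverage of at least $1-\alpha$ under each source, and hence under each mixture of sources \cite{yangjin}. This can be weak protection. Suppose an unrecorded subgroup makes up $5\%$ of the patients at one hospital and $10\%$ at another. A prediction set can cover at least $90\%$ of the patients at both hospitals and miss every member of the subgroup. It then fails at a third hospital where the subgroup is common.

The same example shows how heterogeneity can help. Let $c_1$ and $c_2$ be the coverage outside and inside the subgroup. If coverage is \emph{exactly} $90\%$ at both hospitals, then $0.95c_1+0.05c_2=0.9c_1+0.1c_2=0.9$, so $c_1=c_2=0.9$. The difference between the hospitals certifies coverage for a group that nobody has labeled. Two identical hospitals could not do this.

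Hore, Chatterjee and Choudhury \cite{hcc} recently argued that heterogeneity should be treated as a resource, and sought guarantees beyond mixtures. Their method, \texttt{MS-RLCP}, has approximate coverage when the source and test densities vary smoothly relative to the \emph{envelope}, the normalized pointwise maximum of the source densities. Their experiments suggest that more heterogeneous sources give shorter sets, but their theory does not bound length. This leads to our question: \emph{which populations beyond mixtures can heterogeneous sources certify, and how much heterogeneity does it take to do so efficiently?}

\subsection{Problem setup}

Let $\cX$ and $\cY$ be standard Borel spaces, and write $Z=(X,Y)$. Source $k\in[K]$ supplies $n_k$ independent draws from an unknown law $P_k$, independently across sources. The combined data are $\cD$, of size $n$. An independent test point $Z_{n+1}$ has unknown law $P_\test$. We fix $\alpha\in(0,1)$, put $\alpha_0=\min(\alpha,1-\alpha)$, and write $\nu f=\int f\,\d\nu$. For a possibly randomized prediction set $\hat C$, let
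\[
\bar\phi(x,y)=\P\bigl(y\notin\hat C(x)\bigr),
\]
so that its miscoverage is $P_\test\bar\phi$. Our coverage guarantee uses only the following condition, for a given integer $r$.

\begin{assumption}\label{as:rank}
The laws $P_1,\dots,P_K,P_\test$ span a linear space of signed measures of dimension at most $r$.
\end{assumption}

For $r=1$ this is the i.i.d.\ setting. Two other cases are of particular interest.
\begin{itemize}
\item \emph{Latent subpopulations.} All the laws are mixtures, with unknown weights, of arbitrary unknown laws $G_1,\dots,G_r$. The test law may be a single $G_l$, and $K$ may be much larger than $r$.
\item \emph{Arbitrary sources.} With $r=K$ nothing is assumed about the sources. The test law may be any probability measure $\sum_k\theta_kP_k$, with real coefficients of any sign and size.
\end{itemize}
In neither case do the laws need to share a conditional distribution $P_{Y\mid X}$.

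\subsection{Related work}

\paragraph{Conformal prediction with several sources.}
Lu et al.\ \cite{lu} cover a specified mixture of the sources. Yang and Jin \cite{yangjin} cover all mixtures at once and prove asymptotic optimality. Hierarchical methods \cite{dunn,duchi} treat the test population as one more draw from the population of sources. The method of \cite{hcc} combines source selection with randomly localized conformal prediction \cite{rlcp}. Its coverage error includes a term proportional to the bandwidth and to the Lipschitz constants of the density ratios.

\paragraph{Group-conditional coverage and latent shift.}
Finite-sample coverage is available for a known covariate shift \cite{wcp} and for a known finite-dimensional class of shifts \cite{gibbs}. In our setting the class itself is unknown. The closest conformal work is that of Wang et al.\ \cite{wang}. Their guarantees under subpopulation shift use calibration data labeled by subpopulation, together with a multicalibrated or multiaccurate subpopulation classifier. Identification and point prediction from several unknown mixtures of common components are studied in \cite{katz,roberts,tsai}. The observation that equal risks across domains extend to affine combinations of the domains underlies risk extrapolation \cite{rex}; see also anchor regression \cite{anchor}.

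\paragraph{Instrumental variables.}
We use the source index as an instrument. Our first stage is a split-sample instrument \cite{angrist}, and our pilot threshold is an instrumental quantile estimator \cite{ch}. Our rate has the form of the asymptotic variance under many instruments \cite{bekker}, and its threshold corresponds to the boundary of weak identification in \cite{mikusheva}. What we add is that this rate governs the length of prediction sets with exact distribution-free coverage.

\paragraph{Tools.}
Expectation commutes with the determinant of a matrix with independent columns. Facts of this kind have been used to remove the bias of matrix inversion \cite{derezinski}. We combine this fact with Wald's identity. Our impossibility results use the sample--resample argument of \cite{barber}.

\subsection{Our approach}

We propose Multi-Source Determinantal Conformal Prediction (\texttt{MS-DCP}). It builds the exclusion probability of a candidate response from determinants of stopped sums, each of which has mean zero under Assumption~\ref{as:rank}. Our results are as follows.
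\begin{itemize}
\item \textbf{Exact coverage beyond mixtures.} Coverage equals $1-\alpha$ under Assumption~\ref{as:rank}, for all sample sizes and all scores (Theorem~\ref{thm:exact}).
\item \textbf{The minimax value of heterogeneity.} Our main result is a pair of bounds on excess length that match up to constants, uniformly in $K$, $m$ and $\sigma$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They involve neither logarithmic factors nor the dimension of $\cX$.
\item \textbf{A limit for the envelope.} Without smoothness, no nonlinear pointwise aggregate of the sources can be covered both exactly and informatively. One-sided coverage of the envelope requires a Bonferroni-type correction (Theorem~\ref{thm:envelope}).
\end{itemize}

\section{Multi-Source Determinantal Conformal Prediction}

We first describe the idea when the source laws are known. We then give the identity that allows them to be replaced by data, followed by the method.

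\subsection{A Simple Setting with Known Sources}

Let $K=r$, and let $f=(f_0,\dots,f_r)$ be a bounded vector of functions. Think of $f_0$ as the miscoverage indicator of a candidate set minus $\alpha$, and of $f_1,\dots,f_r$ as possible corrections. The function
\[
\psi(z)=\det\bigl[f(z),P_1f,\dots,P_rf\bigr]
\]
has mean zero under each $P_k$, and so under every law in their span. If $\alpha+\psi$ takes values in $[0,1]$, we may exclude $y$ with probability $\alpha+\psi(x,y)$, and coverage is exact. To obtain an informative set, we would rescale $\psi$ so that the coefficient of $f_0$ is one.

\subsection{Determinants of stopped sums}

\begin{lemma}\label{lem:det}
Let $V$ be a linear space of finite signed measures with $\dim V\le r$, and let $f$ be bounded with values in $\R^{r+1}$. Let $Z_{a,i}$, for $a\in[r]$ and $i\le N_a$, be independent with laws in $V$. Let $h_{a,i}$ be constants, and let $T_a\le N_a$ be a stopping time for the $a$th sequence. Put $R_a=\sum_{i\le T_a}h_{a,i}f(Z_{a,i})$. Then
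\[
\int\E\det\bigl[f(z),R_1,\dots,R_r\bigr]\,\d\nu(z)=0\qquad\text{for all }\nu\in V.
\]
\end{lemma}

\begin{proof}
The event $\{T_a\ge i\}$ is independent of $Z_{a,i}$. Hence $\E R_a=\nu_af$, where $\nu_a=\sum_ih_{a,i}\P(T_a\ge i)\,\mathrm{Law}(Z_{a,i})\in V$. By independence and multilinearity, the integral equals $\det[\nu f,\nu_1f,\dots,\nu_rf]$. These $r+1$ columns lie in a linear image of $V$, so they are linearly dependent.
\end{proof}

The difficulty is the rescaling. Dividing by an estimated cofactor destroys the identity, and so does clipping to $[0,1]$. The method below does neither.

\subsection{The method}\label{sec:method}

Fix a score $s:\cX\times\cY\to[0,1]$ and a map $J:\cX\to[r]$ that divides the feature space into cells. Both may be trained on separate data. The cell is a proxy for the subpopulation, with unknown error rates. When $r=K$, one can take $J$ to be the source selection rule of \cite{hcc} and $s$ to be the score of the selected source; appending their perturbed feature to $X$ does not increase the rank. We write $S=s(X,Y)$ and $J=J(X)$. For $\ell\ge1$, set
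\begin{equation}\label{eq:constants}
\gamma_\ell=\alpha_02^{-\ell-1},\qquad
\epsilon_\ell=\frac{\gamma_\ell}{8r^2},\qquad
\pi_\ell=\frac{2^{-\ell-1}}r,\qquad
\Lambda_\ell=\frac{2^\ell}{\pi_\ell\epsilon_\ell}=\frac{32r^3}{\alpha_0}\,8^\ell .
\end{equation}
Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\sv$ is the smallest singular value.

\paragraph{Step I: Instruments from Source Profiles.}
Let $\hat q_k\in\R^r$ be the vector of cell frequencies among the first $\lfloor n_k/2\rfloor$ observations of source $k$, or zero if there are none. Index the remaining observations by $i\in\cI$, and let $k(i)$ be the source of $i$. Define
\[
W_i=\hat\Sigma^{-1/2}\hat q_{k(i)},\qquad \hat\Sigma=\sum_{i\in\cI}\hat q_{k(i)}\hat q_{k(i)}^\top,
\]
using the pseudo-inverse if needed. Then $\sum_iW_iW_i^\top\preceq I$, and in particular $\|W_i\|\le1$. Independently assign each $i\in\cI$ to a pilot fold $\cI_0$ with probability $1/2$, or to a fold $\cI_{\ell,a}$ with probability $\pi_\ell$, for $\ell\ge1$ and $a\in[r]$. Also give it an independent arrival time $\tau_i\sim\mathrm{Unif}[0,1]$.

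\paragraph{Step II: Pilot Thresholds and Nested Windows.}
For a scalar or vector function $f$, let $\hat\cM(f)=2\sum_{i\in\cI_0}W_if(Z_i)^\top$. For $t\in[0,1]^r$, let $u_t(z)=\one\{S>t_J\}-\alpha$. Choose $\hat t$ to minimize $\|\hat\cM(u_t)\|$; it suffices to search over coordinates equal to zero or to a pilot score. Define the window indicators $v^\delta=(v_1^\delta,\dots,v_r^\delta)$ by
\[
v_j^\delta(z)=\one\bigl\{J=j,\ \hat t_j-(1-\alpha)\delta\le S\le\hat t_j+\alpha\delta\bigr\}.
\]
Let $\delta_\ell$ be the least $\delta\ge0$ with $\sv(\hat\cM(v^\delta))\ge\Lambda_\ell$. We run one round for each $\ell$ for which $\delta_\ell$ exists. These indices form a finite, possibly empty, initial segment, and $\delta_\ell$ is nondecreasing. Set
\[
\hat M_\ell=\hat\cM(v^{\delta_\ell}),\qquad
f^\ell_0=u_{\hat t}\Bigl(1-\sum_jv_j^{\delta_\ell}\Bigr),\qquad
f^\ell_j=v_j^{\delta_\ell}\quad(j\in[r]).
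\]

\paragraph{Step III: Stopped Sums.}
For $i\in\cI_{\ell,a}$, let $h_i=(\hat M_\ell^{-1}W_i)_a/\pi_\ell$. Consider the path
\[
R_{\ell,a}(\tau)=\sum_{i\in\cI_{\ell,a}:\ \tau_i\le\tau}h_if^\ell(Z_i),\qquad 0\le\tau\le1,
\]
in $\R^{r+1}$, whose coordinates are indexed by $0,\dots,r$. Let $R_{\ell,a}$ be its first value outside the box
\[
\bigl\{x:\ -\epsilon_\ell\le x_a\le1,\ \ |x_j|\le\epsilon_\ell\text{ for }j\ne a\bigr\},
\]
or its final value if it never leaves the box.

\paragraph{Step IV: Prediction.}
Define $\psi_\ell$, and the scaled cofactors $c_{\ell,j}$, by expanding along the first column:
\[
\psi_\ell(z)=\frac{\det[f^\ell(z),R_{\ell,1},\dots,R_{\ell,r}]}{1+\gamma_\ell}=\sum_{j=0}^rc_{\ell,j}f_j^\ell(z).
\]
Let $w_1=1$ and $w_{\ell+1}=w_\ell(1-c_{\ell,0})$. Draw an independent $U\sim\mathrm{Unif}[0,1]$ and report
\begin{equation}\label{eq:set}
\hat C(x)=\bigl\{y:\hat\phi(x,y)\le U\bigr\},\qquad
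\hat\phi=\alpha+\sum_\ell w_\ell\psi_\ell .
\end{equation}

\subsection{Role of stopping and of the repeated rounds}

The weights $h_i$ steer the $a$th path from the origin toward the basis vector $e_a$. If all $r$ paths arrive, then $c_{\ell,0}\approx1$, and the determinant is normalized without any division by a quantity computed from these paths. Stopping keeps the cofactors bounded on every dataset, and by Lemma~\ref{lem:det} it introduces no bias.

One round normalizes only approximately, and it may fail. The weight $w_{\ell+1}$ is the part of the normalization that remains, and it is passed to a fresh fold with a wider window. The first window can therefore be as narrow as the statistical error, up to a constant. This is how the method avoids a logarithmic loss.

\section{Theoretical Guarantees}

\subsection{Finite-sample coverage}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:rank}, for all $s$, $J$ and $n_1,\dots,n_K$, the set \eqref{eq:set} satisfies
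\[
\P\bigl(Y_{n+1}\in\hat C(X_{n+1})\bigr)=1-\alpha .
\]
More generally, if the sources lie in a linear space $V$ of dimension at most $r$, then for every $P_\test$,
\[
\bigl|\P\bigl(Y_{n+1}\in\hat C(X_{n+1})\bigr)-(1-\alpha)\bigr|
\le\inf_{\nu\in V:\ \nu1=1}\ \sup_E|P_\test(E)-\nu(E)| .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. With $r=K$, the second statement holds for arbitrary source and test laws.

\begin{remark}[The rank must be supplied]\label{rem:rank}
Suppose the sources span fewer than $r$ dimensions. Then Assumption~\ref{as:rank} allows $P_\test$ to be any point mass, so every valid method has $\P(y\in\hat C(x))\ge1-\alpha$ for all $(x,y)$. No method can therefore be valid for rank $r$ and informative at a smaller rank.
\end{remark}

\subsection{The minimax excess length}

Now let $n_k=m$ for all $k$, so that $n=Km$. Let $|\cdot|$ be a reference measure on $\cY$, such as length, and put $\Len(\hat C)=\E|\hat C(X_{n+1})|$. The following conditions, with constants $\sigma>0$ and $0<\kappa\le\alpha_0$, concern efficiency only.

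\begin{enumerate}[label=(A\arabic*)]
\item \emph{Heterogeneity.} There are probability measures $G_1,\dots,G_r$ whose span contains $P_\test$, with $P_k=\sum_l\lambda_{kl}G_l$ and $K^{-1}\sum_k\lambda_k\lambda_k^\top\succeq\sigma^2I$.
\item \emph{Regular scores.} There are functions $g_{lj},\omega_j:[0,1]\to[0,1/\kappa]$, each $(1/\kappa)$-Lipschitz, such that for all intervals $I\subseteq[0,1]$,
\[
G_l(J=j,S\in I)=\int_Ig_{lj},\qquad
\E\bigl[\one\{J(X_{n+1})=j\}\,|\{y:s(X_{n+1},y)\in I\}|\bigr]=\int_I\omega_j .
\]
\item \emph{Informative proxy.} For all intervals $I_1,\dots,I_r\subseteq[0,1]$, the matrix $D$ whose $(l,j)$ entry is the average of $g_{lj}$ over $I_j$ has $\sv(D)\ge\kappa$. The average over a single point is the value there.
\item \emph{Oracle.} Some $t^*\in[\kappa,1-\kappa]^r$ satisfies $G_l(S>t^*_J)=\alpha$ for all $l$.
\end{enumerate}

The oracle set is $C^*(x)=\{y:s(x,y)\le t^*_{J(x)}\}$. By (A3), it is the only cellwise threshold rule with exact coverage on every subpopulation.

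For $r=2$, the largest $\sigma^2$ allowed in (A1) is within a factor of two of the variance, across sources, of the proportion of $G_1$. Condition (A3) holds if $g_{jj}-\sum_{l\ne j}g_{lj}\ge\sqrt r\,\kappa$ for all $j$. As another example, suppose the $G_l$ share $P_{Y\mid X}$ and $S$ is uniform given $X$. Then (A3) only asks that the confusion matrix $(G_l(J=j))_{l,j}$ be well conditioned, (A4) holds with $t_j^*=1-\alpha$, and $C^*$ has exact coverage conditional on $X$. No smoothness in $x$ is assumed anywhere.

With the convention $1/0=\infty$, define
\[
\rho=\min\Bigl\{1,\ \frac1{n\sigma^2}+\frac1{n(m-1)\sigma^4}\Bigr\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under {\rm(A1)--(A4)}, there is a constant $C$ depending only on $(r,\alpha,\kappa)$ such that \texttt{MS-DCP} satisfies
\[
\bigl|\Len(\hat C)-\Len(C^*)\bigr|\le C\rho .
\]
Moreover, there is a random variable $\Delta$ with $\E\Delta^2\le C\rho$ such that $\hat C$ and $C^*$ agree at every $(x,y)$ with $|s(x,y)-t^*_{J(x)}|>\Delta$.
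\end{theorem}

The method uses neither $\sigma$ nor $\kappa$. By (A2), the second statement also shows that the realized coverage is within $O_\P(\sqrt\rho)$ of $1-\alpha$ on all subpopulations simultaneously.

For the converse we ask much less of a competitor. Call a method \emph{weakly valid} if its coverage is at least $1-\alpha$ whenever both of the following hold: the source and test laws are mixtures of $r$ laws that share $P_{Y\mid X}$, and $P_\test$ is absolutely continuous with respect to every source. These problems satisfy the covariate shift and absolute continuity assumptions of \cite{hcc}. The method may use the raw data in any way.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\ge2$. There are $\cX,\cY,s,J$ and a constant $c=c(r,\alpha)>0$ with the following property. For all $K\ge r$, $m\ge1$ and $0<\sigma\le(8r)^{-1/2}$, and every weakly valid method $\hat C$, some problem satisfying {\rm(A1)--(A4)} with $\kappa=\alpha_0$ has
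\[
\Len(\hat C)-\Len(C^*)\ge c\rho .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Together the theorems show that $\rho$ is the minimax rate. It can be read as follows.

\smallskip
\noindent\textbf{(a)} For large sources, with $(m-1)\sigma^2\ge1$, the effective sample size is $n\sigma^2$. The excess length is its reciprocal. Adding a confidence margin to estimated thresholds would cost the square root of this rate.

\smallskip
\noindent\textbf{(b)} For small sources, the composition of each source is poorly estimated. The effective sample size is then $Km(m-1)\sigma^4$, which counts pairs of observations within a source. Two observations per source suffice as $K\to\infty$, and one never does.

\smallskip
\noindent\textbf{(c)} For $m\ge2$, the excess length vanishes exactly when $\sqrt K\,m\sigma^2\to\infty$.

\begin{remark}[Heterogeneity is necessary]
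In the problems used for Theorem~\ref{thm:lower}, the proxy is perfect and the score is uniform given $X$. The oracle set is the same in all of them. The excess length is therefore entirely the cost of certifying coverage. For fixed $K$ and $m$, this cost falls as the sources become more different.
\end{remark}

\subsection{The envelope and other nonlinear aggregates}

We now ask whether the envelope could play the role of the span. Let $\Phi:[0,\infty)^K\to[0,\infty)$ be continuous, positively homogeneous of degree one, and positive away from the origin. Let $p=(p_1,\dots,p_K)$ be the source densities with respect to $\nu=K^{-1}\sum_kP_k$, and let $Q_\Phi$ have density proportional to $\Phi(p)$. Under covariate shift, $\Phi=\max$ gives the envelope of \cite{hcc} together with the shared conditional law, and $B=\int\max_kp_k\,\d\nu$ is their normalizing constant. Define
\[
\Phi^+(v)=\sup\sum_j\Phi(v^{(j)}),\qquad \Phi^-(v)=\inf\sum_j\Phi(v^{(j)}),
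\]
over all finite decompositions $v=\sum_jv^{(j)}$ in $[0,\infty)^K$.

\begin{theorem}\label{thm:envelope}
Fix any sample sizes. Suppose a method has coverage at least $1-\alpha$ under $P_\test=Q_\Phi$ whenever the sources share $P_{Y\mid X}$. Then for all sources with nonatomic feature laws,
\begin{equation}\label{eq:envelope}
\int(\bar\phi-\alpha)_+\,\Phi^+(p)\,\d\nu\le\int(\alpha-\bar\phi)_+\,\Phi^-(p)\,\d\nu .
\end{equation}
If $\Phi$ is not linear and that coverage is always exactly $1-\alpha$, then $\bar\phi=\alpha$ holds $\nu$-almost everywhere on $\{\min_kp_k>0\}$.
\end{theorem}

The proof is in Appendix~\ref{app:envelope}. The conclusion $\bar\phi=\alpha$ says that the method excludes each response exactly as often as the rule that returns $\emptyset$ with probability $\alpha$ and $\cY$ otherwise.

For the envelope, $\Phi^+(v)=\sum_kv_k$ and $\Phi^-(v)=\max_kv_k$. Suppose that $\bar\phi$ converges in $L^1(\nu)$ to the indicator of a set $E$ as the sample sizes grow. Then \eqref{eq:envelope} gives
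\[
\frac1K\sum_kP_k(E)\le\frac{\alpha}{1-\alpha}\cdot\frac BK .
\]
When the sources overlap heavily, so that $B\ll K$, the method must run far below the nominal miscoverage level. Some restriction, such as the smoothness assumed in \cite{hcc}, is therefore needed even to cover the envelope itself at nearly nominal level.

\section{Discussion}

Heterogeneous sources can certify every distribution in their linear span, including subpopulations that are never observed separately. The optimal cost of doing so is $\rho$, and it decreases with heterogeneity. The same is not possible for the envelope without further assumptions.

The results have limitations. The rank must be specified, as Remark~\ref{rem:rank} shows is unavoidable, and the rates treat $r$ as fixed. The set $\hat C$ need not be a sublevel set of the score inside its boundary layer. The constants in \eqref{eq:constants} were chosen for a short proof and are too large for practical sample sizes. Natural next steps are a version with small constants, the sharp dependence on $r$, and a theory for many sources that are only approximately of low rank.

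\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We begin with two deterministic lemmas. Call round $\ell$ \emph{successful} if
\[
\sup_{0\le\tau\le1}\|R_{\ell,a}(\tau)-\tau e_a\|_\infty\le\epsilon_\ell\qquad\text{for all }a\in[r].
\]

\begin{lemma}\label{lem:cof}
On every dataset, $-\gamma_\ell\le c_{\ell,0}\le1$ and $|c_{\ell,j}|\le\gamma_\ell$ for $j\in[r]$. If round $\ell$ is successful, then $1-c_{\ell,0}\le2^{-\ell}$.
\end{lemma}

\begin{proof}
We have $\|f^\ell\|_\infty\le1$ and $|h_i|\le1/(\Lambda_\ell\pi_\ell)\le\epsilon_\ell$. A path therefore overshoots its box by at most $\epsilon_\ell$, and
\[
\|R_{\ell,a}-\theta_ae_a\|_\infty\le2\epsilon_\ell\qquad\text{for some }\theta_a\in[0,1].
\]
In a successful round, the path either leaves through the face $x_a=1$ or reaches $\tau=1$. In both cases we may take $\theta_a=1$.

By multilinearity and Hadamard's inequality, every unit vector $x\in\R^{r+1}$ satisfies
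\[
\Bigl|\det[x,R_{\ell,1},\dots,R_{\ell,r}]-x_0\prod_a\theta_a\Bigr|
\le\bigl(1+2\epsilon_\ell\sqrt{r+1}\bigr)^r-1\le e^{\gamma_\ell/2}-1\le\gamma_\ell .
\]
Take $x=e_0,\dots,e_r$ and divide by $1+\gamma_\ell$. This gives the first claims. In a successful round it gives $c_{\ell,0}\ge(1-\gamma_\ell)/(1+\gamma_\ell)\ge1-2^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:range}
On every dataset, $0\le\hat\phi\le1$. If $z$ lies outside the windows of exactly $d$ rounds, then $|\hat\phi(z)-\one\{S>\hat t_J\}|\le w_{d+1}$.
\end{lemma}

\begin{proof}
The windows are nested, so those $d$ rounds are the first $d$. Thus $\psi_\ell(z)=c_{\ell,0}u_{\hat t}(z)$ for $\ell\le d$, and $\psi_\ell(z)=c_{\ell,J}$ for $\ell>d$. Since $\sum_{\ell\le d}w_\ell c_{\ell,0}=1-w_{d+1}$,
\[
\hat\phi(z)=(1-w_{d+1})\one\{S>\hat t_J\}+w_{d+1}(\alpha+e),\qquad
e=\sum_{\ell>d}c_{\ell,J}\prod_{d<i<\ell}(1-c_{i,0}).
\]
Put $\Pi_1=\prod_{\ell\le d}(1+\gamma_\ell)$ and $\Pi_2=\prod_{\ell>d}(1+\gamma_\ell)$. Then
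\begin{equation}\label{eq:product}
\Pi_1\Pi_2\le\exp(\alpha_0/2)\le1+\alpha_0\le3/2 .
\end{equation}
Lemma~\ref{lem:cof} gives $0\le w_{d+1}\le\Pi_1$ and $|e|\le\Pi_2-1\le\alpha_0$.

If $S\le\hat t_J$, then $\hat\phi=w_{d+1}(\alpha+e)$. Otherwise $1-\hat\phi=w_{d+1}(1-\alpha-e)$. In both cases the factor in parentheses lies in $[0,\Pi_2-\alpha_0]\subseteq[0,1]$. The product is therefore nonnegative, at most $w_{d+1}$, and at most $\Pi_1\Pi_2-\alpha_0\le1$.
\end{proof}

We now prove the theorem. Condition on the profiles, the fold assignments, the arrival times and the pilot observations. This fixes the set of rounds, the functions $f^\ell$, the weights $h_i$ and the order within each fold. The remaining observations are still independent, with laws in $V$.

The weight $w_\ell$ depends only on the folds of earlier rounds, so it is conditionally independent of $\psi_\ell$. Lemma~\ref{lem:det} then gives $\E[w_\ell\,\nu\psi_\ell]=0$ conditionally, for every $\nu\in V$. By Lemma~\ref{lem:range}, $\bar\phi=\E\hat\phi$. Hence $\nu\bar\phi=\alpha$ for all $\nu\in V$ of total mass one. Since $0\le\bar\phi\le1$ and $P_\test-\nu$ has mass zero,
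\[
|P_\test\bar\phi-\alpha|=|(P_\test-\nu)\bar\phi|\le\sup_E|P_\test(E)-\nu(E)| .
\]
Under Assumption~\ref{as:rank}, take $\nu=P_\test$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Throughout, $C$ denotes constants depending only on $(r,\alpha,\kappa)$. If $m=1$, then $\rho=1$ and the theorem follows from (A2) with $\Delta=1$. So let $m\ge2$.

Membership in $\hat C$ and in $C^*$ is a function of $(J,S)$, defined on all of $[r]\times[0,1]$. Let $\chi_j(t)$ be the indicator of membership in $\hat C$ minus that of membership in $C^*$, at $(J,S)=(j,t)$. Let $\Delta\in[0,1]$ be the supremum of $|t-t_j^*|$ over the pairs with $\chi_j(t)\ne0$, or zero if there are none. Define
\[
A=\sum_{i\in\cI}W_i\lambda_{k(i)}^\top,\qquad \mu=\sv(A).
\]
Both depend only on the profiles $\hat q=(\hat q_1,\dots,\hat q_K)$. The following two lemmas are proved below.

\begin{lemma}\label{lem:width}
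$\E[\Delta^2\mid\hat q]\le C\min(1,\mu^{-2})$.
\end{lemma}

\begin{lemma}\label{lem:strength}
$\E\min(1,\mu^{-2})\le C\rho$.
\end{lemma}

They give $\E\Delta^2\le C\rho$. It remains to bound the length, and here exact coverage cancels the first-order term. Let $b_j=\E\int_0^1\chi_j$. By Theorem~\ref{thm:exact} and (A4), both $\hat C$ and $C^*$ have coverage $1-\alpha$ under each $G_l$. Hence, by (A2),
\[
0=\sum_j\E\int\chi_jg_{lj}=\sum_jg_{lj}(t_j^*)\,b_j+O(\E\Delta^2)\qquad\text{for all }l .
\]
By (A3), $\|b\|\le C\,\E\Delta^2$. Using (A2) again,
\[
\Len(\hat C)-\Len(C^*)=\sum_j\E\int\chi_j\omega_j=\sum_j\omega_j(t_j^*)\,b_j+O(\E\Delta^2)=O(\rho).
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:width}}

We condition on $\hat q$ throughout, and may assume $\mu>0$. Let $\bG(f)$ be the matrix with $l$th row $G_lf^\top$, and put $\cM(f)=A\,\bG(f)$. For fixed $f$, this is the mean of $\hat\cM(f)$.

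\paragraph{Uniform deviations.}
For a fold $\cI_g$ with assignment probability $\pi$, define
\[
\zeta_g=\sup_{j,I,\tau}\Bigl\|\sum_{i\in\cI_g:\ \tau_i\le\tau}W_i\one\{J_i=j,S_i\in I\}-\pi\tau\,\cM\bigl(\one\{J=j,S\in I\}\bigr)\Bigr\|,
\]
where $I$ ranges over subintervals of $[0,1]$ and $\tau$ over $[0,1]$.

We use the following standard fact. Let $\xi_i$ be independent points of $\R^2$, not necessarily identically distributed, and let $\sum_ib_i^2\le1$. Then the supremum over axis-parallel rectangles $E$ of $|\sum_ib_i(\one\{\xi_i\in E\}-\P(\xi_i\in E))|$ has ninth moment bounded by a universal constant. Indeed, its mean is bounded by symmetrization, the entropy bound for VC classes and Dudley's inequality \cite[Lemma~2.3.6, Theorem~2.6.4, Corollary~2.2.8]{vdvw}, and its deviations are sub-Gaussian by bounded differences \cite{mcdiarmid}.

Apply this to each coordinate of $W_i$ and each $j$. Take $\xi_i=(S_i,\tau_i)$ if $i\in\cI_g$ and $J_i=j$, and $\xi_i=(2,2)$ otherwise. We obtain $\E\zeta_g^9\le C$ for every fold.

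Each function $u_t$, $v_j^\delta$ or $f_0^\ell$ is a combination of at most $2r$ indicators $\one\{J=j,S\in I\}$, with coefficients in $[-1,1]$. Hence $\|\hat\cM(f)-\cM(f)\|\le C\zeta_0$ simultaneously for all these functions, including those that depend on the data. Similarly,
\begin{equation}\label{eq:path}
\sup_\tau\bigl\|R_{\ell,a}(\tau)^\top-\tau\,\bigl(\hat M_\ell^{-1}\cM(f^\ell)\bigr)_{a,\cdot}\bigr\|
\le\frac{C\zeta_{\ell,a}}{\pi_\ell\Lambda_\ell}=C2^{-\ell}\zeta_{\ell,a}\,\epsilon_\ell .
\end{equation}

\paragraph{The pilot thresholds.}
By (A4), $\cM(u_{t^*})=0$. Since $\hat t$ minimizes $\|\hat\cM(u_t)\|$, we get $\|\cM(u_{\hat t})\|\le C\zeta_0$. Also $\bG(u_{\hat t})=-D(\hat t-t^*)$, where $D$ is the matrix in (A3) for the intervals between $\hat t_j$ and $t_j^*$. Thus
\begin{equation}\label{eq:pilot}
\|\cM(u_{\hat t})\|\le C\zeta_0,\qquad \|\hat t-t^*\|\le C\zeta_0/\mu .
\end{equation}

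\paragraph{A range of successful rounds.}
Let $c_1\in(0,1]$ be a small constant depending only on $(r,\alpha,\kappa)$. Let $\ell^*$ be the least $\ell\ge1$ such that $\zeta_0\le c_12^\ell$ and $\zeta_{i,a}\le c_12^i$ for all $i\ge\ell$ and $a\in[r]$. We claim that if
\begin{equation}\label{eq:goodrange}
\ell\ge\ell^*\qquad\text{and}\qquad16^\ell\le c_1\mu,
\end{equation}
then round $\ell$ is run and is successful, and $\|\hat t-t^*\|+\delta_\ell\le C8^\ell/\mu$. In proving the claim, $C$ does not depend on $c_1$.

Put $\bar\delta=2\Lambda_\ell/(\kappa\mu)$. By \eqref{eq:pilot}, for $c_1$ small enough,
\[
\|\hat t-t^*\|+\bar\delta\le C8^\ell/\mu\le Cc_12^{-\ell}\le\kappa .
\]
So all windows with $\delta\le\bar\delta$ lie in $[0,1]$. For these windows $\cM(v^\delta)=\delta AD_\delta$, with $D_\delta$ as in (A3). Hence
\[
\sv\bigl(\hat\cM(v^{\bar\delta})\bigr)\ge2\Lambda_\ell-C\zeta_0\ge\Lambda_\ell .
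\]
Therefore round $\ell$ is run, and $\delta_\ell\le\bar\delta$.

Write $\delta=\delta_\ell$. Since $\|\hat M_\ell^{-1}\|\le1/\Lambda_\ell$,
\begin{equation}\label{eq:drift1}
\|\hat M_\ell^{-1}\cM(v^\delta)-I\|\le C\zeta_0/\Lambda_\ell\le Cc_1\epsilon_\ell .
\end{equation}
For small $c_1$, this implies $\delta>0$ and $\|\hat M_\ell^{-1}A\|\le2/(\kappa\delta)$.

On each window, $u_{\hat t}$ equals $-\alpha$ over a length $(1-\alpha)\delta$ and $1-\alpha$ over a length $\alpha\delta$. Its Lebesgue integral over the window is therefore zero. By the Lipschitz condition in (A2), $\|\bG(u_{\hat t}\sum_jv_j^\delta)\|\le C\delta^2$. Together with \eqref{eq:pilot}, this gives
\begin{equation}\label{eq:drift0}
\|\hat M_\ell^{-1}\cM(f_0^\ell)\|\le\frac{\|\cM(u_{\hat t})\|}{\Lambda_\ell}+C\delta^2\|\hat M_\ell^{-1}A\|
\le\frac{C\zeta_0}{\Lambda_\ell}+C\delta\le Cc_1\epsilon_\ell .
\end{equation}
By \eqref{eq:path}, \eqref{eq:drift1} and \eqref{eq:drift0}, $\sup_\tau\|R_{\ell,a}(\tau)-\tau e_a\|\le Cc_1\epsilon_\ell$. Fixing $c_1$ small enough proves the claim.

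\paragraph{Summing over rounds.}
Let $\ell$ satisfy \eqref{eq:goodrange}, and let $C_1\ge1/c_1$ be a large constant. A point with $|S-t_J^*|>C_116^\ell/\mu$ lies outside the first $\ell$ windows, and on the same side of $\hat t_J$ as of $t_J^*$. By Lemmas~\ref{lem:cof} and~\ref{lem:range} and by \eqref{eq:product}, all such points satisfy
\[
\bigl|\hat\phi-\one\{S>t_J^*\}\bigr|\le\frac32\prod_{i=\ell^*}^\ell2^{-i}\le\frac32\,2^{-(\ell-\ell^*)^2/2}.
\]
The two sets agree at all these points unless $U$ is within this distance of $0$ or $1$. Thus, with probability taken over $U$ only,
\[
\P_U\bigl(\Delta>C_116^\ell/\mu\bigr)\le3\cdot2^{-(\ell-\ell^*)^2/2}.
\]
This also holds when $\ell\ge\ell^*$ and $16^\ell>c_1\mu$, because $\Delta\le1$. Summing over $\ell\ge\ell^*$ gives $\E_U\Delta^2\le C\,256^{\ell^*}/\mu^2$.

Finally, Markov's inequality and a union bound give $\P(\ell^*>\ell)\le C2^{-9\ell}$. Hence $\E\,256^{\ell^*}\le C$, and the lemma follows. \hfill$\square$

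\subsection{Proof of Lemma~\ref{lem:strength}}

Let $m_1=\lfloor m/2\rfloor\ge m/3$ and $m_2=m-m_1\ge m/2$. Let $\bL$ and $\hat Q$ be the $K\times r$ matrices with rows $\lambda_k^\top$ and $\hat q_k^\top$. Let $\Gamma=(G_l(J=j))_{l,j}$. By (A3) with $I_j=[0,1]$, we have $\sv(\Gamma)\ge\kappa$. Write $\hat Q=\bL\Gamma+N$. The rows of $N$ are independent and centered, and each has expected squared norm at most $1/m_1$.

Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the column spaces of $\bL$ and $\hat Q$. The definition of $W_i$ gives $A^\top A=m_2\bL^\top\hat\Pi\bL$. Put $\beta_0=\|\Pi N\|_F/\kappa$ and $\beta_1=\|N\|_F/\kappa$. By independence of the rows,
\[
\E\beta_0^2\le\frac{\operatorname{tr}\Pi}{\kappa^2m_1}=\frac r{\kappa^2m_1},\qquad
\E\beta_1^2\le\frac K{\kappa^2m_1}.
\]

Suppose $\beta_0\le\sqrt K\sigma/2$. Let $x$ be a unit vector, and put $a=\|\bL x\|$, so that $a\ge\sqrt K\sigma$ by (A1). The vector $y=\hat Q\Gamma^{-1}x=\bL x+N\Gamma^{-1}x$ lies in the column space of $\hat Q$. Therefore
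\[
\|\hat\Pi\bL x\|\ge\frac{\langle\bL x,y\rangle}{\|y\|}\ge\frac{a^2-a\beta_0}{a+\beta_1}\ge\frac{a^2}{2(a+\beta_1)} .
\]
It follows that
\[
\mu^{-2}\le\frac8{m_2}\Bigl(\frac1{K\sigma^2}+\frac{\beta_1^2}{K^2\sigma^4}\Bigr).
\]
Bounding $\P(\beta_0>\sqrt K\sigma/2)$ by Markov's inequality, we conclude that
\[
\E\min(1,\mu^{-2})\le\frac{4r}{\kappa^2m_1K\sigma^2}+\frac8{m_2K\sigma^2}+\frac8{\kappa^2m_1m_2K\sigma^4}.
\]
The left side is also at most one, so it is at most $C\rho$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that assuming a shared conditional law does not help.

\begin{lemma}\label{lem:resample}
Let $G_1,\dots,G_r$ be any laws with nonatomic feature marginals. Let the sources be mixtures of them with strictly positive weights, and let $P_\test$ be any mixture of them. Then a weakly valid method has coverage at least $1-\alpha$.
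\end{lemma}

\begin{proof}
Replace each $G_l$ by the empirical measure of $N$ independent draws from it, and keep all mixture weights. Almost surely the $rN$ features are distinct. The new laws then share a deterministic conditional law, and the new test law is absolutely continuous with respect to each new source. So coverage in the new problem is at least $1-\alpha$. Average over the draws. With probability at least $1-(n+1)^2/N$, the $n+1$ observations use distinct draws, so their joint law tends in total variation to the original one as $N\to\infty$.
\end{proof}

\paragraph{The null problems.}
Let $\cX=[r]\times[0,1]$ and $J(x)=x_1$. Let $\cY=[0,1]$ with Lebesgue measure, and define $s(x,y)\in[0,1]$ by $y=(s+s^2)/2$. Under $G_l$, let $J=l$, and let $X_2$ and $S$ be independent and uniform. Put $\bar G=r^{-1}\sum_lG_l$ and $\beta=\sigma\sqrt{2r}\le1/2$. For labels $\xi\in[r]^K$, set
\[
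P_k=(1-\beta)\bar G+\beta G_{\xi_k},\qquad P_\test=\bar G .
\]
Conditions (A2)--(A4) hold with $g_{lj}=\one\{l=j\}$, $\omega_j(t)=(\tfrac12+t)/r$ and $t_j^*=1-\alpha$.

Call $\xi$ \emph{balanced} if each label occurs at least $K/(2r)$ times. We have $\lambda_k=\{\beta I+(1-\beta)\one\one^\top/r\}e_{\xi_k}$, and the matrix in braces has smallest singular value $\beta$. So (A1) holds for balanced $\xi$. Fix a weakly valid method, and let $\mathcal R$ be its largest excess length over balanced $\xi$.

Let $\phi_\cD(z)=\P(y\notin\hat C(x)\mid\cD)$ and $\phi^*=\one\{S>1-\alpha\}$. Define the statistic $T=\bar G|\phi_\cD-\phi^*|\in[0,1]$. In a null problem,
\[
\Len(\hat C)-\Len(C^*)=\bigl(\tfrac32-\alpha\bigr)\,\E\,\bar G(\phi^*-\phi_\cD)+\E\,\bar G\bigl(|\phi^*-\phi_\cD|\,|S-1+\alpha|\bigr).
\]
The first term is nonnegative by validity. Since $\bar G(|S-1+\alpha|\le u)\le2u$, the integral in the second term is at least $\int_0^{T/2}(T-2u)\,\d u=T^2/4$. Hence
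\begin{equation}\label{eq:null}
\E T^2\le4\mathcal R\qquad\text{in every balanced null problem.}
\end{equation}

\paragraph{The alternatives.}
Let $\Xi$ be the signed measure of total mass zero with
\[
\frac{\d\Xi}{\d\bar G}=r\bigl(\one\{J=2,\,S>1-\alpha_0\}-\one\{J=1,\,S\le\alpha_0\}\bigr).
\]
For $0<\eta\le1$, put $G_1'=G_1+\eta\Xi$, $G_2'=G_2-\eta\Xi$, and $G_l'=G_l$ for $l>2$. These are probability measures with average $\bar G$. Let $P_k'=(1-\beta)\bar G+\beta G'_{\xi_k}$.

Apply Lemma~\ref{lem:resample} to these sources with test law $G_1'$. It gives $\E\,G_1'\phi_\cD\le\alpha$ for every $\xi$. On the other hand, $G_1'\phi^*=\alpha+\eta\alpha_0$ and $G_1'\le r\bar G$. So $\E T\ge\eta\alpha_0/r$ under every alternative.

Now put any prior on $\xi$. Let $\P_0$ and $\P_1$ be the resulting laws of $\cD$ under the null and the alternative. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
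\E_0T^2\ge\frac{(\E_1T)^2}{1+\chi^2(\P_1\|\P_0)}\ge\frac{\eta^2\alpha_0^2}{r^2\bigl(1+\chi^2(\P_1\|\P_0)\bigr)} .
\end{equation}

\paragraph{The first term.}
Take the fixed $\xi$ that cycles through $[r]$. It is balanced because $K\ge r$. Since $P_k\ge\bar G/2$, we have $\chi^2(P_k'\|P_k)\le2r^2\beta^2\eta^2=4r^3\sigma^2\eta^2$. With $\eta^2=\min\{1,1/(n\sigma^2)\}$, this gives $1+\chi^2(\P_1\|\P_0)\le\exp(4r^3)$. By \eqref{eq:null} and \eqref{eq:cs},
\begin{equation}\label{eq:first}
\mathcal R\ge c\min\{1,1/(n\sigma^2)\}.
\end{equation}
This proves the theorem when $(m-1)\sigma^2>1$.

\paragraph{The second term.}
Suppose $(m-1)\sigma^2\le1$, so that $m\sigma^2\le2$. Draw the $\xi_k$ independently and uniformly. Let $a_l=\d G_l/\d\bar G-1$ and $a_l'=\d G_l'/\d\bar G-1$. These functions have mean zero under $\bar G$ and are bounded by $r$. They satisfy $|a_l'-a_l|\le r\eta$ and $\sum_la_l=\sum_la_l'=0$. With respect to $\bar G^{\otimes m}$, the data of one source have null density
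\[
L=\frac1r\sum_l\prod_{i=1}^m\bigl(1+\beta a_l(z_i)\bigr),
\]
and alternative density $L'$, defined in the same way with $a_l'$. The AM--GM inequality, together with $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, gives $L\ge\exp(-mr^2\beta^2)$.

Expand $L'-L$ as a sum over subsets of $[m]$. Terms for distinct subsets are orthogonal. Terms for subsets of size zero or one vanish. A term for a subset of size $q$ is bounded by $q\eta(r\beta)^q$. Using $q^2\le2q(q-1)$ for $q\ge2$,
\[
\chi^2(L'\|L)\le e^{mr^2\beta^2}\eta^2\sum_{q\ge2}\binom mqq^2(r\beta)^{2q}
\le2\eta^2m(m-1)(r\beta)^4e^{2mr^2\beta^2}\le C_r\,\eta^2m(m-1)\sigma^4 .
\]

Take $\eta^2=\min\{1,1/(n(m-1)\sigma^4)\}$, and note that $\eta^2\ge1/(2K)$. The sources are independent under the prior, so $1+\chi^2(\P_1\|\P_0)\le e^{C_r}$. By the Chernoff bound, $\xi$ is unbalanced with probability at most $re^{-K/(8r)}$. Hence \eqref{eq:null} and \eqref{eq:cs} give
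\[
4\mathcal R+re^{-K/(8r)}\ge c\eta^2 .
\]
There is $K_0=K_0(r,\alpha)$ such that the exponential term is at most $c\eta^2/2$ for $K\ge K_0$. In that case $\mathcal R\ge c\eta^2/8$, and together with \eqref{eq:first} this proves the theorem. If $K<K_0$, then $n\sigma^2\le2K_0$, and \eqref{eq:first} already bounds $\mathcal R$ below by a constant. \hfill$\square$

\section{Proof of Theorem~\ref{thm:envelope}}\label{app:envelope}

For a stochastic matrix $\Theta$ with $K$ rows, let $\Phi_\Theta(v)=\sum_j\Phi\bigl((\Theta_{kj}v_k)_{k\in[K]}\bigr)$. Enumerate the matrices with rational entries and finitely many columns. By continuity, $\Phi^+$ and $\Phi^-$ are the supremum and infimum of $\Phi_\Theta$ over this list.

Fix $q$. Among the first $q$ matrices, let $\Theta(z)$ be the first maximizer of $\Phi_\Theta(p(z))$ if $\bar\phi(z)>\alpha$, and the first minimizer otherwise. Pad these matrices with zero columns, so that all have $d$ columns.

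Draw $N$ independent pairs $(z_t,j_t)$ from $\nu\times\mathrm{Unif}[d]$, and define the bounded vectors $v_t$ by
\[
v_{t,k}=d\,\Theta_{kj_t}(z_t)\,p_k(z_t).
\]
Then $\E[v_{t,k}\mid z_t]=p_k(z_t)$ and, by homogeneity, $\E[\Phi(v_t)\mid z_t]=\Phi_{\Theta(z_t)}(p(z_t))$. The averages $\bar v_k=N^{-1}\sum_tv_{t,k}$ tend to one almost surely. For large $N$, define the sources
\[
P_k^N=\frac1{N\bar v_k}\sum_tv_{t,k}\,\delta_{z_t}.
\]
The features of the $z_t$ are almost surely distinct, so these sources share a conditional law. Their aggregate gives $z_t$ a weight proportional to $\Phi((v_{t,k}/\bar v_k)_k)$. By uniform continuity on bounded sets, this is $\Phi(v_t)+o(1)$ uniformly in $t$.

The miscoverage of the method in this discrete problem is at most $\alpha$. Up to $o(1)$, it is a ratio of two V-statistics in $(z_t,j_t)$, with bounded kernels of order $n+1$. By the law of large numbers for such statistics, it converges to
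\[
\frac{\int\bar\phi(z)\,\Phi_{\Theta(z)}(p(z))\,\d\nu(z)}{\int\Phi_{\Theta(z)}(p(z))\,\d\nu(z)},
\]
where $\bar\phi$ is computed under the original sources. Hence $\int(\bar\phi-\alpha)\,\Phi_{\Theta(z)}(p)\,\d\nu\le0$. Letting $q\to\infty$ gives \eqref{eq:envelope} by dominated convergence.

Now suppose coverage is always exact. Then \eqref{eq:envelope} also applies to the complement of $\hat C$, with $1-\alpha$ in place of $\alpha$. Adding the two inequalities gives
\[
\int|\bar\phi-\alpha|\,\bigl(\Phi^+(p)-\Phi^-(p)\bigr)\,\d\nu\le0 .
\]
If $\Phi$ is not linear, there are $a,b\in[0,\infty)^K$ with $\Phi(a+b)\ne\Phi(a)+\Phi(b)$. Given $v$ with positive coordinates, rescale $a$ and $b$ by a common factor so that $a+b\le v$. The decompositions $v=(a+b)+(v-a-b)$ and $v=a+b+(v-a-b)$, into two and three parts, give different sums. Thus $\Phi^+(v)>\Phi^-(v)$, and so $\bar\phi=\alpha$ almost everywhere on $\{\min_kp_k>0\}$. \hfill$\square$

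\end{document}
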